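# Sharp Convergence Rates for the Mean-Square Invariant Statistical Loss with Exact Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

The invariant statistical loss (ISL) fits a one-dimensional generator by ranking each of $N$ observations among $K$ simulated samples and flattening the histogram of ranks. De Frutos et al. (2024a) asked for its order of convergence in $K$ and $N$. We answer this question for the mean-square loss with exact ranks, fresh samples for each observation, and an unrestricted generator. Suppose that the loss, scaled as Pearson's statistic, is minimized to a tolerance between $N^{-A}$ and $1$, with $A$ fixed. For every data density, the worst expected Kolmogorov–Smirnov error among such fits is of order
$$\frac1K+\frac1{\sqrt{K\log N}}+\frac1{\sqrt N}+\min\Big\{1,\frac{\sqrt K}{N}\Big\}.$$
Thus additional simulation eventually makes the fit worse. Exact minimizers are consistent in this distance if and only if $K\to\infty$ and $K=o(N^2)$. When $K/N^2\to\infty$, they learn the cdf $\sin^2(\pi F/2)$ in place of the true cdf $F$.

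## 1 Introduction

An implicit generative model can be sampled, but it need not have a tractable likelihood. De Frutos, Olmos, Vázquez and Míguez (2024a) proposed to train such a model through ranks. The rank of an observation among $K$ model samples is uniform on $\{0,\dots,K\}$ when the model is correct, and they proved that only the correct model has this property for all $K$. Their ISL penalizes the distance between the rank histogram and the flat one. They treat a larger $K$ as buying accuracy with computation, and they leave the order of convergence in $K$ and the sample size $N$ as an open problem.

Later work bounds the approximation and estimation errors of the loss for a fixed pair of distributions (de Frutos et al., 2025; Stein and de Frutos, 2026). Training raises a different question, because the generator is chosen to suit the $N$ observations. The mean-square loss is the squared bias of the histogram plus its simulation variance, and the generator controls both. The variance falls when observations are placed in the tails of the model. We show that this effect determines the error once $K$ is much larger than $N$.

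We work with exact ranks, $K$ fresh samples per observation, the mean-square $\ell_2$ loss, and generators that can represent any probability density function (pdf). Our main result, Theorem 5, is that the worst-case error of training to polynomial precision has order
$$r(K,N):=\frac1K+\frac1{\sqrt{K\log N}}+\frac1{\sqrt N}+\min\Big\{1,\frac{\sqrt K}{N}\Big\}.\tag{1}$$
The constants do not depend on the data pdf, and the lower bound holds for each data pdf. There are five regimes.

| Range of $K$ | Order of the error |
|---|---|
| $K\le\log N$ | $1/K$ |
| $\log N\le K\le N/\log N$ | $1/\sqrt{K\log N}$ |
| $N/\log N\le K\le N$ | $1/\sqrt N$ |
| $N\le K\le N^2$ | $\sqrt K/N$ |
| $K\ge N^2$ | $1$ |

In particular, guaranteeing the rate $N^{-1/2}$ requires at least of order $N^2/\log N$ generator calls per pass over the data.

Exact optimization does not remove the first or the last term of (1). Every exact minimizer is supported on at most $2K$ of the $N+1$ intervals cut out by the data (Theorem 2). For $K\ge N$, every exact minimizer is at distance of order $\min\{1,\sqrt K/N\}$ from the empirical cdf (Theorems 1 and 3). For $K\gg N^2$ we identify the wrong distribution that is learned (Theorem 4). Theorem 6 extends the upper bound, and the $\sqrt K/N$ lower bound, to the unsquared $\ell_2$ loss.

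## 2 Preliminaries

We first specify the training problem and then rewrite its objective as an interaction between $N$ points of the unit interval. Throughout, $N\ge2$ and $K\ge1$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless we say otherwise, and $c,C>0$ denote such constants.

### 2.1 Problem statement

Let $y_1<\dots<y_N$ be a sorted i.i.d. sample from a pdf $p$, with cdf $F$ and empirical cdf $F_N$. The generator may have any pdf $\tilde p$, with cdf $\tilde F$. Its error is $\mathrm{KSD}:=\sup_y|\tilde F(y)-F(y)|$.

For each $y_i$ we draw $K$ fresh samples from $\tilde p$ and let $a_i$ count those below $y_i$. Let $q[n]$ be the fraction of the $a_i$ equal to $n$. We scale the squared ISL as Pearson's statistic,
$$X:=N(K+1)\sum_{n=0}^K\Big(q[n]-\frac1{K+1}\Big)^2 .$$
Given the data, the $a_i$ are independent $\mathrm{Bin}(K,u_i)$ variables, where $u_i:=\tilde F(y_i)$. The training objective is therefore a symmetric polynomial
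$$R(\mathbf u):=\mathbb E[X\mid y_1,\dots,y_N],\qquad \mathbf u=(u_1,\dots,u_N)\in[0,1]^N .$$
Every nondecreasing $\mathbf u$ is attained by some pdf. We call $\mathbf u$, or a generator attaining it, an *$\eta$-minimizer* if $R(\mathbf u)\le\min R+\eta$, and an *exact minimizer* if this holds with $\eta=0$. For scale, the true model has $\mathbb EX=K$ on average over the data, so $\min R\le K$.

Let $\nu$ be the empirical measure of the $u_i$, and put $\Phi(t):=\nu([0,t])-t$. Then
$$\Delta:=\sup_{t\in[0,1]}|\Phi(t)|=\sup_y|\tilde F(y)-F_N(y)|\ge\frac1{2N}.$$
The triangle inequality and the Dvoretzky–Kiefer–Wolfowitz inequality give
$$|\mathrm{KSD}-\Delta|\le\|F_N-F\|_\infty,\qquad \mathbb E\|F_N-F\|_\infty\lesssim N^{-1/2}.\tag{2}$$

### 2.2 The loss counts ties

Define
$$b_n(u):=\binom Kn u^n(1-u)^{K-n},\qquad k(u,u'):=\sum_n b_n(u)b_n(u'),\qquad d(u):=k(u,u).$$
If $T$ is the number of pairs $i<j$ with $a_i=a_j$, then $X=K+1-N+2(K+1)T/N$. Hence
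$$R=K+1+N(U-1),\qquad U:=\frac{K+1}{N^2}\sum_{i\ne j}k(u_i,u_j).\tag{3}$$
Mini-batches of size at least two, drawn without replacement, multiply $\mathbb ET$ by a constant. They have the same exact minimizers.

For a sequence $x=(x_0,\dots,x_K)$ we write
$$\langle x\rangle:=\frac1{K+1}\sum_nx_n,\qquad\|x\|^2:=\langle x^2\rangle,\qquad Bx:=\sum_nx_nb_n .$$
Products and powers of sequences are taken entrywise. The normalized mean histogram is $f_n:=(K+1)\int b_n\,d\nu$. Thus $\langle f\rangle=1$, $\int_0^1Bx\,du=\langle x\rangle$ and $\int Bx\,d\nu=\langle xf\rangle$. Moreover,
$$U=\langle f^2-s\rangle=\|f\|^2-\frac{K+1}N\int d(u)\,d\nu(u),\qquad s_n:=\Big(\frac{K+1}N\Big)^2\sum_ib_n(u_i)^2 .\tag{4}$$

We use the notation $\bar n:=\min\{n,K-n\}$ and $v=v(u):=Ku(1-u)$. The *angle* of $u$ is the $\theta\in[0,\pi]$ with $u=\sin^2(\theta/2)$.

**Lemma 1.**

(a) *$\max_ub_n(u)\lesssim(1+\bar n)^{-1/2}$.*

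(b) *If $v\ge1$, then $|d(u)-(4\pi v)^{-1/2}|\lesssim v^{-3/2}$ and $\sum_nb_n'(u)^2\lesssim K^2v^{-3/2}$.*

(c) *If $u,u'$ have angles $\theta,\theta'$ and $x=|\theta-\theta'|$, then*
$$\frac{\cos^{2K}(x/2)}{\sqrt K}\lesssim k(u,u')\lesssim\frac{e^{-Kx^2/4}}{\sqrt{1+K\sin\theta\sin\theta'}}\lesssim\frac{e^{-Kx^2/5}}{\sqrt{1+K\sin^2\theta}} .$$

These elementary estimates are proved in the Appendix.

## 3 The Optimal Rank Histogram

Training does not aim at a flat mean histogram. Section 3.1 introduces a U-shaped histogram $f^*$, and Section 3.2 shows that every nearly optimal generator is close to it, provided $\sqrt K/N$ is small. Set
$$\tau:=\frac{\sqrt K}N,\qquad m:=\max\Big\{1,\frac{K^2}{N^2}\Big\},\qquad\delta:=\max\{N^{-1/2},\tau\},$$
so that $\delta^2=\sqrt m/N$.

### 3.1 A U-shaped profile

We first approximate the function $d$ in (4) by one of the form $B\gamma$. Let
$$\varphi(x):=\big(4\pi(x+m)\big)^{-1/2},\qquad Y_n:=\frac{(n+1)(K-n+1)}K\asymp1+\bar n,\qquad\gamma_n:=\varphi(Y_n).$$
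For $a\sim\mathrm{Bin}(K,u)$, direct summation gives
$$\mathbb EY_a\le v+2,\qquad \mathbb E\frac1{Y_a}\le\frac K{(K+1)(K+2)u(1-u)}\le\frac1v .$$
The function $\varphi$ is convex and decreasing, while $x\mapsto\varphi(1/x)^2$ is concave and increasing. Jensen's inequality yields
$$\varphi(v+2)\le B\gamma\le\big(B(\gamma^2)\big)^{1/2}\le\varphi(v).\tag{5}$$
Put $e(u):=m(v+m)^{-3/2}$. By (5) and Lemma 1(b),
$$|d-B\gamma|\lesssim e\quad\text{where }v\ge m,\qquad B\gamma\lesssim m^{-1/2}\lesssim e\quad\text{where }v\le3m.\tag{6}$$

Define three sequences,
$$h_n:=\frac{K+1}{2N}\gamma_n,\qquad w_n:=\frac{K+1}Nm\gamma_n^3,\qquad\beta_n:=\frac{K+1}N\max_ub_n(u).$$
We have $h_n\asymp(K/N)(\bar n+m)^{-1/2}$ and $\beta_n\lesssim(K/N)(1+\bar n)^{-1/2}$. Summing gives
$$h_n,w_n\lesssim1,\qquad\langle h\rangle,\langle\beta\rangle\lesssim\tau,\qquad\|h\|^2,\|\beta\|^2\lesssim\tau^2\log(2K),\qquad\|w\|^2\lesssim\langle w\rangle\lesssim\delta^2.\tag{7}$$
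Also $e\lesssim m(B\gamma)^3\le mB(\gamma^3)$, so
$$\frac{K+1}N\,e\lesssim Bw.\tag{8}$$

The profile and its value are
$$f^*:=1+h-\langle h\rangle,\qquad U^*:=2(1-\langle h\rangle)-\|f^*\|^2=1-2\langle h\rangle-\|h\|^2+\langle h\rangle^2 .$$
Fix a universal $\tau_0\in(0,1)$ such that $\tau\le\tau_0$ implies $\langle h\rangle\le1/2$.

### 3.2 Stability

Let $I:=\{n:\bar n+1\ge m\}$ be the set of inner bins and let $O$ be its complement. The set $O$ is empty when $K\le N$.

**Lemma 2.** *If $\tau\le\tau_0$, then $\min U\le U^*+C\delta^2$, and every $\mathbf u$ satisfies*
$$U\ge U^*-C\delta^2+\tfrac12\|(f-f^*)1_I\|^2+\langle f1_O\rangle .$$

*Proof.* We begin with the lower bound. For all $u$,
$$\sum_{n\in I}b_n(u)^2\le B\gamma(u)+Ce(u).$$
If $v\ge m$, this follows from (6). If $v<m$, the left side is at most $\max_{n\in I}b_n(u)\lesssim m^{-1/2}\lesssim e(u)$. Integrating against $\nu$ and using (8),
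$$\langle s1_I\rangle\le\langle(2h+Cw)f\rangle .$$

On the outer bins we use $s_n\le\min\{f_n^2,\beta_nf_n\}$. For any $M>0$, this gives
$$f_n^2-s_n\ge Mf_n-M(M+\beta_n),$$
as one sees by separating the cases $f_n\ge M+\beta_n$ and $f_n<M+\beta_n$. If $O$ is nonempty, then $\langle1_O\rangle\lesssim m/K=\delta^2$ and $\langle\beta1_O\rangle\lesssim\sqrt m/N=\delta^2$. Since $h$ and $w$ are bounded, (4) gives
$$U\ge\langle(f^2-2hf-Cwf)1_I\rangle+(M-C)\langle f1_O\rangle-CM(M+1)\delta^2 .$$

Now $f^2-2hf=(f-f^*)^2+2(1-\langle h\rangle)f-f^{*2}$. As $\langle f\rangle=1$,
$$\langle(f^2-2hf)1_I\rangle\ge\|(f-f^*)1_I\|^2+U^*-2\langle f1_O\rangle .$$
By (7) and the boundedness of $f^*$,
$$C\langle wf1_I\rangle\le C\langle wf^*\rangle+C\|w\|\,\|(f-f^*)1_I\|\le C'\delta^2+\tfrac12\|(f-f^*)1_I\|^2 .$$
A large universal $M$ gives the stated lower bound.

For the upper bound we construct $\mathbf u$ at random. The function $\rho:=Bf^*$ is a pdf on $[0,1]$ with $1/2\le\rho\le C$. Divide $[0,1]$ into $N$ intervals of $\rho$-mass $1/N$, which we call cells. Each cell has length at most $2/N$, so $v$ varies on it by at most $2K/N\le2m$. We claim that, for $u,u'$ in the same cell,
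$$2k(u,u')\ge B\gamma(u)+B\gamma(u')-Ce(u).\tag{9}$$
If $v<m$ somewhere in the cell, the right side is negative for large $C$, by (6). Otherwise, use
$$2k(u,u')=d(u)+d(u')-\sum_n\big(b_n(u)-b_n(u')\big)^2 .$$
By Lemma 1(b), the sum is $\lesssim(K/N)^2(v(u)+m)^{-3/2}\le e(u)$. Since $e(u')\asymp e(u)$, (6) gives (9).

Draw the $u_i$ independently, with $u_i$ distributed as $\rho$ conditioned on the $i$-th cell. Let $u_i'$ be an independent copy of $u_i$. Then
$$\mathbb EU=(K+1)\sum_n\Big(\int b_n\rho\Big)^2-\frac{K+1}{N^2}\sum_i\mathbb E\,k(u_i,u_i').$$
Each $(K+1)b_n$ is a pdf, so the first term is at most $\int\rho^2$ by Jensen's inequality. By (7)–(9),
$$\mathbb EU\le\int(\rho^2-2\rho\,Bh)+C\delta^2=U^*+\int\big(B(h^2)-(Bh)^2\big)+C\delta^2 .$$
By (5), the last integral is $\lesssim(K/N)^2\int_0^1(v+m)^{-2}du\lesssim\tau^2/m\le\delta^2$. ∎

Fix $C_0\ge1$. We call $\mathbf u$ *nearly optimal* if it is an $\eta$-minimizer for $\eta=C_0\max\{1,K/N\}=C_0N\delta^2$. Constants in statements about nearly optimal vectors may depend on $C_0$. We take $C_0=1$ except in Theorem 6.

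By (3), (7) and Lemma 2, if $\tau\le\tau_0$ then every nearly optimal $\mathbf u$ satisfies
$$\|(f-f^*)1_I\|\lesssim\delta,\qquad\langle f1_O\rangle\lesssim\delta^2,\qquad\langle|f-1|\rangle\lesssim\delta .\tag{10}$$

## 4 The Order of Convergence

Section 4.1 turns (10) into an upper bound on the error. Sections 4.2 and 4.3 give lower bounds for small and for large $K$, and Section 4.4 combines them. Section 4.5 treats the unsquared loss.

One identity serves in both directions. For $0\le l<K$, let $Z_l$ be the $(l+1)$-th smallest of $K$ independent uniform variables. It has mean $(l+1)/(K+1)$ and variance at most $1/(4K)$. Since $\sum_{n\le l}b_n(u)=\mathbb P(Z_l\ge u)$,
$$S_l:=\frac1{K+1}\sum_{n\le l}(f_n-1)=\mathbb E\,\Phi(Z_l).\tag{11}$$

### 4.1 An upper bound

We recall two classical facts.

* **One-sided approximation** (Selberg; see Montgomery, 1994, Chapter 1). The indicator of an arc of the circle lies between two trigonometric polynomials of degree at most $L$ whose difference has mean $2/(L+1)$. The difference is nonnegative, hence uniformly bounded. Symmetrize and substitute $u=\sin^2(\theta/2)$. For each $t\in(0,1)$ and $L\ge1$, this gives polynomials $P_-\le1_{[0,t]}\le P_+$ on $[0,1]$ of degree at most $L$, with $|P_\pm|\le C$ and $\int_0^1(P_+-P_-)\lesssim1/L$.

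* **The Bernstein–Durrmeyer spectrum** (Derriennic, 1981). Let $(B^*P)_n:=(K+1)\int_0^1b_nP$ be the adjoint of $B$, and let $G:=BB^*$. The shifted Legendre polynomial of degree $j\le K$ is an eigenfunction of $G$, with eigenvalue $\lambda_j=\prod_{i=1}^j\frac{K+1-i}{K+1+i}$. Those of higher degree are annihilated.

**Theorem 1.** *Every nearly optimal $\mathbf u$ satisfies $\Delta\lesssim r(K,N)$.*

*Proof.* We may assume $\tau\le\tau_0$, since otherwise $r\gtrsim1$.

Suppose first that $K\ge N$. Choose $t_0$ with $|\Phi(t_0)|\ge3\Delta/4$. The function $\Phi(t)+t$ is nondecreasing with values in $[0,1]$. Hence there is an interval of length $\Delta/4$ in $[0,1]$, adjacent to $t_0$, on which $\Phi$ has constant sign and $|\Phi|\ge\Delta/2$. If $\Delta\ge CK^{-1/2}$ with $C$ large, Chebyshev's inequality shows that some $Z_l$ falls in this interval with probability at least $0.9$. Then $|S_l|\ge\Delta/3$ by (11). Therefore
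$$\Delta\lesssim K^{-1/2}+\langle|f-1|\rangle\lesssim\delta .$$

Now let $K<N$. Then $\delta=N^{-1/2}$ and $O$ is empty, so (7) and (10) give $\|f-1\|\lesssim\sqrt{(\log N)/N}$. Put
$$L:=\big\lfloor\min\{K/2,\ \sqrt{K\log N}/8\}\big\rfloor .$$
If $L=0$, then $r\gtrsim1$. Otherwise $L\gtrsim\sqrt K$, and
$$\log\frac1{\lambda_L}\le\sum_{i\le L}\frac{4i}K\le\frac{4L^2}K\le\frac{\log N}{16}.$$

Let $P$ be either of $P_\pm$. We can write $P=B(x+x')$ with
$$x:=B^*P,\qquad x':=B^*G^{-1}(P-GP),$$
where $G$ is inverted on polynomials of degree at most $L$. Here $|x_n|\le C$ and $\|x'\|\le\lambda_L^{-1/2}\|P-GP\|_{L^2}$.

The operator $G$ is a Markov kernel. From $u$, it draws $a\sim\mathrm{Bin}(K,u)$ and then $Z\sim\mathrm{Beta}(a+1,K-a+1)$. Since $\mathbb E(Z-u)^2\lesssim1/K$,
$$|1_{[0,t]}-G1_{[0,t]}|(u)\le\min\Big\{1,\frac C{K(u-t)^2}\Big\}.$$
It follows that
$$\|P-GP\|_{L^2}\lesssim\|P-1_{[0,t]}\|_{L^2}+K^{-1/4}\lesssim L^{-1/2}+K^{-1/4}\lesssim K^{-1/4}.$$
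Consequently,
$$\Big|\int P\,d\nu-\int_0^1P\Big|=|\langle(x+x')(f-1)\rangle|\lesssim N^{-1/2}+N^{1/32}K^{-1/4}\sqrt{\frac{\log N}N}.$$
The last term is $\lesssim K^{-1/4}N^{-3/8}\le K^{-1}+N^{-1/2}$. Applying this to both $P_\pm$ gives $|\Phi(t)|\lesssim L^{-1}+K^{-1}+N^{-1/2}\lesssim r$. ∎

### 4.2 Too few samples

The data divide the line into $N+1$ intervals. Suppose that $\mathbf u$ takes at most $L$ distinct values in $(0,1)$. Then at most $L+1$ of the intervals carry $\tilde p$-mass. On one of them $\tilde F$ rises by at least $1/(L+1)$ while $F_N$ is constant, so
$$\Delta\ge\frac1{2(L+1)}.\tag{12}$$

**Theorem 2.**

(a) *Every exact minimizer is supported on at most $2K$ of the $N+1$ intervals, and has $\Delta\ge1/(4K)$. Its expected total variation distance from $p$ is at least $1-2\sqrt{K/N}$.*

(b) *If $K\le N$ and $A\ge0$, some $N^{-A}$-minimizer has $\Delta\ge c_A/\sqrt{K\log N}$, where $c_A>0$ depends only on $A$.*

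*Proof.* (a) Given a minimizer $\mathbf u$, define
$$W(x):=2\sum_{j=1}^Nk(x,u_j)-d(x).$$
The derivative of $\sum_{j\ne j'}k(u_j,u_{j'})$ with respect to $u_i$ is $W'(u_i)$. Hence every $u_i\in(0,1)$ is a root of $W'$. The first term of $W$ has degree at most $K$, whereas $d$ has degree exactly $2K$. So $W'$ has at most $2K-1$ roots, and (12) applies with $L=2K-1$.

Let $\xi_0,\dots,\xi_N$ be the $p$-masses of the intervals. They are uniform spacings, so $\mathbb E\sum\xi_i^2=2/(N+2)$. Any $2K$ intervals have $p$-mass at most $(2K\sum\xi_i^2)^{1/2}$, whose expectation is at most $2\sqrt{K/N}$.

(b) Let $L:=\lceil2\sqrt{(A+9)K\log N}\,\rceil$, and let $\mathbf u^\circ$ be an exact minimizer. Consider the compact set of $\mathbf u\in[0,1]^N$ whose first $L$ power sums agree with those of $\mathbf u^\circ$. Choose $\mathbf u$ in this set to maximize $\sum_iu_i^{L+1}$.

This $\mathbf u$ has at most $L$ distinct values in $(0,1)$. Otherwise, the Jacobian of the first $L+1$ power sums, with respect to $L+1$ coordinates having distinct interior values, would be a nonzero multiple of a Vandermonde determinant. The inverse function theorem would then let us increase the last power sum and fix the others. By (12), it remains to show that $R(\mathbf u)\le R(\mathbf u^\circ)+N^{-A}$.

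For complex $\theta$ with imaginary part $y$ and $u=\sin^2(\theta/2)$,
$$\sum_n|b_n(u)|=(|u|+|1-u|)^K=\cosh^Ky\le e^{Ky^2/2}.$$
Thus each of $b_0,\dots,b_K,d$ is a cosine polynomial in $\theta$ of degree at most $2K$, bounded by $e^{Ky^2}$. Shifting the contour to $y=j/(2K)$ bounds its $j$-th coefficient by $2e^{-j^2/(4K)}$. Each of these functions is therefore within $\varepsilon:=4Ke^{-L^2/(4K)}$, on $[0,1]$, of a polynomial in $u$ of degree at most $L$. Its averages over $\mathbf u$ and over $\mathbf u^\circ$ differ by at most $2\varepsilon$. By (3) and (4),
$$|R(\mathbf u)-R(\mathbf u^\circ)|\le6N(K+1)\varepsilon\le48N^3N^{-A-9}\le N^{-A}.\qquad∎$$

For $K=10$ and $N=1000$, the values in the main experiments of de Frutos et al. (2024a), every exact minimizer over all pdfs occupies at most $20$ of the $1001$ intervals. Its expected total variation error is at least $0.8$.

### 4.3 Too many samples

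The error allowed in (10) is of the same order as the bias that we wish to detect. We can nevertheless separate them. The bias $f^*-1$ has norm of order $\tau$ on each of many dyadic blocks of bins, whereas (10) bounds the error on all blocks together.

**Theorem 3.** *Let $K\ge N$. Every exact minimizer has $\Delta\gtrsim\min\{1,\sqrt K/N\}$. There is a constant $\tau_1>0$, depending only on $C_0$, such that for $\tau\le\tau_1$ the same bound holds for every nearly optimal $\mathbf u$.*

*Proof.* Here $\delta=\tau$ and $m=\tau^2K$. We first treat small $\tau$. Consider the blocks
$$D_j:=\{n:2^{-j-1}K<n\le2^{-j}K\},\qquad j_0\le j<j_0+J,$$
where the constants $j_0,J\ge1$ will be chosen below. Assume
$$\tau^2\le\tau_1^2:=\min\{\tau_0^2,\ 2^{-j_0-J-1}\}.$$
Then $2^{-j-1}K\ge2m$ for all these $j$. Hence $D_j\subset I$, $\langle1_{D_j}\rangle\asymp2^{-j}$, and $h_n\asymp\tau2^{j/2}$ on $D_j$.

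Since $\langle h\rangle\lesssim\tau$, we can fix $j_0$ so that $f^*-1\gtrsim\tau2^{j/2}$ on every $D_j$. By (10), some block has $\|(f-f^*)1_{D_j}\|\lesssim\tau/\sqrt J$. For that block, the Cauchy–Schwarz inequality gives
$$\langle(f-1)1_{D_j}\rangle\ge2^{-j/2}\tau\,(c-C/\sqrt J).$$
The left side is a difference of two of the $S_l$, so it is at most $2\Delta$ by (11). Fixing $J$ large proves $\Delta\gtrsim\tau$.

Now let $\tau>\tau_1$, with $C_0=1$, and let $\mathbf u$ be an exact minimizer. Suppose that $\Delta\le\varepsilon^2$ for some $\varepsilon\in(0,1/4)$. Then $N\ge1/(2\varepsilon^2)\ge8$. We show that, if $\varepsilon$ is small enough, moving one point lowers $U$.

Two of the angles are within $2\pi/N$ of each other. By Lemma 1(c), some index $i$ therefore has
$$\sqrt K\sum_{j\ne i}k(u_i,u_j)\ge ce^{-C\tau^2}.\tag{13}$$

At most $5\varepsilon^2N$ of the angles lie in $[0,4\varepsilon]$, because the corresponding $u_j$ are at most $4\varepsilon^2$. Put $\ell:=1/(20\varepsilon N)$. Let $\Omega$ be the set of $\theta\in[\varepsilon,2\varepsilon]$ at distance at least $\ell$ from all these angles. Its measure is at least $\varepsilon/2$, and the remaining angles are at distance at least $2\varepsilon$ from it. By the last bound of Lemma 1(c), the average over $\theta\in\Omega$ of $\sqrt K\sum_jk(\sin^2(\theta/2),u_j)$ is
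$$\lesssim\frac1\varepsilon\Big(\varepsilon N\int_\ell^\infty e^{-Kx^2/5}dx+Ne^{-4K\varepsilon^2/5}\Big)\lesssim\frac1\tau e^{-\tau^2/(2000\varepsilon^2)}+N^{3/2}e^{-2\tau^2N/5}.$$
Since $\tau>\tau_1$ and $N\ge1/(2\varepsilon^2)$, this is at most $Ce^{-\tau^2/(2000\varepsilon^2)}$. For a small universal $\varepsilon$, it is less than the right side of (13) for all $\tau>\tau_1$. Moving $u_i$ to a suitable angle in $\Omega$ then lowers $U$, a contradiction. ∎

For still larger $K$, the minimizers have an explicit limit. The next result also covers the $\ell_1$ loss used by de Frutos et al. (2024b).

**Theorem 4.** *Let $N\to\infty$ and $K/N^2\to\infty$. For any exact minimizers, almost surely,*
$$\sup_y\Big|\tilde F(y)-\sin^2\frac{\pi F(y)}2\Big|\to0,\qquad\mathrm{KSD}\to\max_{0\le t\le1}\Big|\sin^2\frac{\pi t}2-t\Big|=0.105\ldots$$
*The same holds for exact minimizers of the expected $\ell_1$ loss $\mathbb E\big[\sum_n|q[n]-\frac1{K+1}|\,\big|\,y_1,\dots,y_N\big]$.*

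*Proof.* In both cases, a sorted minimizer $\mathbf u$ satisfies
$$\sum_{i<N}k(u_i,u_{i+1})\le\sum_{i<j}k(u_i',u_j')\qquad\text{for every }\mathbf u'.\tag{14}$$
For $R$, this is immediate from (3). For the $\ell_1$ loss, let $V$ be the number of distinct ranks. When $K+1\ge N$, the loss equals $2(1-V/(K+1))$. So a minimizer minimizes $\mathbb E(N-V)$, and (14) follows from
$$\sum_{i<N}1\{a_i=a_{i+1}\}\le N-V\le T .$$

Fix $\varepsilon\in(0,1)$ and put $x:=(\pi-2\varepsilon)/N$, so that $Kx^2\to\infty$. Let $u_i'$ have angle $\varepsilon+ix$. By Lemma 1(c), the right side of (14) is at most $C_\varepsilon NK^{-1/2}e^{-Kx^2/4}$.

Let $\theta_i$ be the angles of $\mathbf u$. For large $N$, each gap $\theta_{i+1}-\theta_i\le(1-\varepsilon)x$ contributes at least $cK^{-1/2}e^{-(1-\varepsilon)Kx^2/4}$ to the left side of (14). The number of such gaps is thus at most $C_\varepsilon Ne^{-\varepsilon Kx^2/4}=o(N)$. Uniformly in $i$,
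$$\theta_i\ge(1-\varepsilon)x\,i-o(1),\qquad\pi-\theta_i\ge(1-\varepsilon)x\,(N-i)-o(1).$$
As $\varepsilon$ is arbitrary, $\max_i|\theta_i-\pi i/N|\to0$. Monotonicity of $\tilde F$ gives $\|\tilde F-\sin^2(\pi F_N/2)\|_\infty\to0$, and the Glivenko–Cantelli theorem completes the proof. ∎

Under the limiting law, a tail of small true probability $t$ receives probability about $\pi^2t^2/4$.

### 4.4 Matching bounds

A *training rule* is a measurable map from data sets to generators. Let $\mathcal E_\eta(K,N;p)$ be the supremum of $\mathbb E\,\mathrm{KSD}$ over all rules that return $\eta$-minimizers.

**Theorem 5.** *For every $A\ge0$, $N\ge2$, $K\ge1$, $\eta\in[N^{-A},1]$ and pdf $p$,*
$$c_A\,r(K,N)\le\mathcal E_\eta(K,N;p)\le C\,r(K,N),$$
*where $c_A>0$ depends only on $A$ and $C$ is universal.*

*Moreover, let $N\to\infty$ with $K=K_N$, and use any rules that return exact minimizers. Then $\mathrm{KSD}\to0$ in probability if and only if $K_N\to\infty$ and $K_N/N^2\to0$.*

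*Proof.* The upper bound follows from Theorem 1 and (2).

For the lower bound, fix a sorted $\eta$-minimizer $\mathbf u$ independently of the data. Consider the rule that interpolates $\tilde F(y_i)=u_i$ linearly, with $\tilde F(y_1-1)=0$ and $\tilde F(y_N+1)=1$. For $i=\lceil N/2\rceil$, the variable $F(y_i)$ is a central uniform order statistic, whose density is $O(\sqrt N)$. Hence
$$\mathbb E\,\mathrm{KSD}\ge\mathbb E|F(y_i)-u_i|\gtrsim N^{-1/2}.$$
By (2), also $\mathbb E\,\mathrm{KSD}\ge\Delta-CN^{-1/2}$. Together these give $\mathcal E_\eta\gtrsim\Delta+N^{-1/2}$ for every $\eta$-minimizer $\mathbf u$.

If $K\le N$, Theorem 2 supplies the first two terms of (1), and the fourth is at most the third. If $K\ge N$, Theorem 3 supplies the fourth term, and the first two are $O(N^{-1/2})$.

In the last assertion, the two conditions imply $r\to0$. If either fails, Theorem 2(a) or Theorem 3 keeps $\Delta$ bounded away from zero along a subsequence, and (2) applies. ∎

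### 4.5 The unsquared loss

The original ISL is a norm, not a squared norm. Its $\ell_2$ version corresponds to the objective $\mathbb E[\sqrt X\mid y_1,\dots,y_N]$. The upper bound and the bias of order $\sqrt K/N$ carry over.

**Theorem 6.** *Every exact minimizer of $\mathbb E[\sqrt X\mid y_1,\dots,y_N]$ has $\Delta\lesssim r(K,N)$. There is a universal $c>0$ such that it has $\Delta\asymp\sqrt K/N$ whenever $N\le K\le cN^2$.*

The proof, given in the Appendix, shows that such a minimizer is nearly optimal for $R$ when $\tau\le\tau_0$.

## 5 Related Work

De Frutos et al. (2024a) introduced the ISL and proved that uniformity for all $K$ identifies the data distribution. Their later papers establish regularity in the network parameters (2024b) and interpret the loss through Bernstein approximation of a density ratio (2025). The closest finite-sample analysis is that of Stein and de Frutos (2026). For a fixed pair of laws, they show that rank-based divergences increase with $K$ and bound the error of estimating them. They also prove asymptotic normality under smoothness assumptions when $\sqrt N\ll K\ll N$. These results concern the value of the loss. We know of no earlier matching bounds for the generator that minimizes it on a sample, and no earlier account of the bias $\sqrt K/N$ or the threshold $K\asymp N^2$.

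The first three terms of (1) also occur in a different problem, that of learning or testing the mixing law of a binomial mixture in Wasserstein distance (Tian et al., 2017; Vinayak et al., 2019; Kania et al., 2025). We take from that literature the idea of truncating at polynomial degree $\sqrt{K\log N}$. There the success probabilities are sampled independently. Here they are chosen by the optimizer, which is the source of the fourth term.

Discreteness and the arcsine law are familiar from optimal inputs of the binomial channel (see Baniasadi et al., 2026). Barletta and Dytso (2026) found a similar $\sqrt{\log}$ factor for Gaussian channel inputs that are optimal up to a polynomial tolerance.

Several of our tools are standard. The reduction to few distinct values with prescribed power sums is the idea behind the degree principle for symmetric polynomials (Timofte, 2003). Sampling one point per cell, and passing from short-range energies to packings, are common in the study of point configurations (Borodachov et al., 2019). The case $K\ge N$ of Theorem 1 uses Esseen's smoothing argument.

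## 6 Conclusion and Future Work

For exact ranks, fresh samples and an unrestricted generator, minimizing the mean-square ISL to polynomial precision has worst-case error of order (1). The rate $N^{-1/2}$ is guaranteed exactly in the window $N/\log N\lesssim K\lesssim N$. Beyond this window the loss rewards generators with thin tails, so schedules that increase $K$ should take the sample size into account.

Two questions remain. First, we do not know whether the second term of (1) persists at tolerance zero. In the Gaussian channel, exact optimizers have more atoms than approximate ones need (Firdaus et al., 2026), which suggests that it may not. Second, our lower bounds describe the objective itself, and a small network or early stopping could keep training away from its minimizers. Those forms of regularization, the sigmoid surrogate, samples shared across a batch, and batches drawn with replacement each require a separate analysis.

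## References

Baniasadi, M., Favano, A., Barletta, L., and Dytso, A. (2026). An improved lower bound on support size of capacity-achieving inputs for the binomial channel: Extended version. arXiv:2605.12472.

Barletta, L. and Dytso, A. (2026). Support size of $\varepsilon$-capacity-achieving inputs for the amplitude-constrained AWGN channel. arXiv:2604.14915.

Borodachov, S. V., Hardin, D. P., and Saff, E. B. (2019). *Discrete Energy on Rectifiable Sets*. Springer.

de Frutos, J. M., Olmos, P. M., Vázquez, M. A., and Míguez, J. (2024a). Training implicit generative models via an invariant statistical loss. *AISTATS*. arXiv:2402.16435.

de Frutos, J. M., Vázquez, M. A., Olmos, P. M., and Míguez, J. (2024b). Robust training of implicit generative models for multivariate and heavy-tailed distributions with an invariant statistical loss. arXiv:2410.22381.

de Frutos, J. M., Vázquez, M. A., Olmos, P. M., and Míguez, J. (2025). Explicit density approximation for neural implicit samplers using a Bernstein-based convex divergence. arXiv:2506.04700.

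Derriennic, M.-M. (1981). Sur l'approximation de fonctions intégrables sur $[0,1]$ par des polynômes de Bernstein modifiés. *Journal of Approximation Theory*, 31.

Firdaus, I M. T. H., Barletta, L., and Dytso, A. (2026). An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel. arXiv:2612.01667.

Kania, L., Wasserman, L., and Balakrishnan, S. (2025). Testing random effects for binomial data. arXiv:2504.13977.

Montgomery, H. L. (1994). *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society.

Stein, V. and de Frutos, J. M. (2026). Approximating $f$-divergences with rank statistics. arXiv:2601.22784.

Tian, K., Kong, W., and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.

Timofte, V. (2003). On the positivity of symmetric polynomial functions. Part I: General results. *Journal of Mathematical Analysis and Applications*, 284.

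Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.

## Appendix: Missing Proofs

### Proof of Lemma 1

Part (a) is Stirling's formula at the maximizer $u=n/K$.

For the other parts, let $\omega$ be uniform on $[0,2\pi]$. The variable $S:=\sin^2(\omega/2)$ has density $1/(\pi\sqrt{s(1-s)})$ on $(0,1)$. Splitting the integral at $s=1/2$ shows that
$$\mathbb E[S^je^{-yS}]\lesssim(1+y)^{-j-1/2},\qquad y\ge0,\quad j=0,1,2.\tag{15}$$
For $z\in[0,1]$, put $\Psi(z):=\mathbb E(1-zS)^K$. Then $\Psi(z)\asymp(1+Kz)^{-1/2}$. The upper bound follows from (15). The lower bound holds because $(1-zS)^K\ge1/2$ when $S\le1/(2+2Kz)$.

Parseval's identity gives
$$k(u,u')=\mathbb E\Big|\sqrt{uu'}\,e^{i\omega}+\sqrt{(1-u)(1-u')}\Big|^{2K}=\cos^{2K}(x/2)\;\Psi\Big(\frac{\sin\theta\sin\theta'}{\cos^2(x/2)}\Big)$$
for $x<\pi$, and $k=0$ for $x=\pi$. The argument of $\Psi$ lies between $\sin\theta\sin\theta'$ and $1$. Together with $\cos^2(x/2)\le e^{-x^2/4}$, this gives the first two inequalities in (c).

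Next, $\sin\theta\le\sin\theta'+x$ implies $\sin^2\theta\le2\sin\theta\sin\theta'+x^2$. Hence
$$1+K\sin^2\theta\le2(1+K\sin\theta\sin\theta')(1+Kx^2),$$
which gives the third inequality.

For (b), put $z:=4v/K$, so that $d(u)=\Psi(z)$. We use the standard bound $0\le e^{-Ky}-(1-y)^K\le Ky^2e^{-Ky}$ for $y\in[0,1]$. With (15), it gives $\Psi(z)=\mathbb Ee^{-4vS}+O(v^{-3/2})$. Since $0\le1-\sqrt{1-s}\le s$, another use of (15) gives
$$\mathbb Ee^{-4vS}=\frac1\pi\int_0^1e^{-4vs}s^{-1/2}ds+O(v^{-3/2})=(4\pi v)^{-1/2}+O(v^{-3/2}).$$

Finally, differentiate $\sum_nb_n(u)e^{in\omega}=(1-u+ue^{i\omega})^K$ in $u$ and apply Parseval's identity. Since $v\ge1$ forces $K\ge4$,
$$\sum_nb_n'(u)^2=4K^2\,\mathbb E\big[S(1-zS)^{K-1}\big]\le4K^2\,\mathbb E\big[Se^{-2vS}\big]\lesssim K^2v^{-3/2}.\qquad∎$$

### Proof of Theorem 6

All expectations here are conditional on the data. We may assume $\tau\le\tau_0$. Let $\mathbf u$ minimize $\mathbb E\sqrt X$, and put
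$$x:=R(\mathbf u)-\min R,\qquad\chi:=\|f-1\| .$$
By Theorems 1 and 3, it suffices to prove $x\lesssim\max\{1,K/N\}$.

Jensen's inequality and comparison with a minimizer of $R$ give
$$N\chi^2\le(\mathbb E\sqrt X)^2\le\min R\le K.\tag{16}$$
By (3) and (4), $x\le R(\mathbf u)\le N\chi^2+K+1\le2K+1$. This settles the case of bounded $K$. We may thus assume that $K$, and hence $N\ge\sqrt K$, exceeds any given universal constant.

Since $\|h\|^2\lesssim\langle h\rangle\lesssim\tau$, Lemma 2 and (3) give $R(\mathbf u)\ge K-C\sqrt K\ge K/2$. By (16),
$$x\le\operatorname{Var}\sqrt X\le\mathbb E\big(\sqrt X-\sqrt{R(\mathbf u)}\big)^2\le\frac{\operatorname{Var}X}{R(\mathbf u)}\lesssim\frac K{N^2}\operatorname{Var}T .$$

Hoeffding's orthogonal decomposition of $T=\sum_{i<j}1\{a_i=a_j\}$ yields
$$\operatorname{Var}T\le\sum_i\operatorname{Var}\Big(\frac N{K+1}f_{a_i}-b_{a_i}(u_i)\Big)+\sum_{i<j}k(u_i,u_j).$$
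We have $\sum_i\mathbb E(f_{a_i}-1)^2=N\langle f(f-1)^2\rangle$ and $\mathbb E\,b_{a_i}(u_i)^2\le d(u_i)$. Also $\sum_{i,j}k(u_i,u_j)=N^2(1+\chi^2)/(K+1)$. Therefore
$$x\lesssim\frac NK\langle f(f-1)^2\rangle+1+\chi^2 .$$
By (16), $\max_nf_n\le1+\sqrt{K+1}\,\chi\lesssim1+K/\sqrt N$. Using (16) once more,
$$x\lesssim1+\frac KN+\sqrt N\,\chi^2.\tag{17}$$

It remains to bound $\chi$. From $s\le\beta f$, (3), (4) and $\min R\le K$,
$$1+\frac xN\ge U\ge1+\chi^2-\langle\beta\rangle-\|\beta\|\chi .$$
By (7), $\chi^2\lesssim x/N+\tau+\tau^2\log(2K)$. Since $K\le N^2$,
$$\sqrt N\,\chi^2\lesssim\frac x{\sqrt N}+\sqrt{\frac KN}+\frac KN\cdot\frac{\log(2N^2)}{\sqrt N}\lesssim\frac x{\sqrt N}+\max\Big\{1,\frac KN\Big\}.$$
Substituting in (17) and absorbing the term $x/\sqrt N$ for large $N$ gives $x\lesssim\max\{1,K/N\}$. ∎
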